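# Smallest Extreme Value Choice as Mixed Logit: Exact versus Approximate Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional logit model has independent random components with the *largest* extreme value Type I (LEVI) distribution. Reversing their sign gives the *smallest* extreme value Type I (SEVI) model, which behaves quite differently once there are three alternatives. Can a population of logit agents nevertheless choose exactly as a population of SEVI agents does?

It can. With $J$ alternatives, the iid SEVI model coincides, at all systematic utilities, with a mixed logit that has random intercepts and multiplies those utilities by $\theta$ if and only if $\theta\ge J-1$. The mixing distribution is explicit and comes from the null vector of a complex Gaussian matrix. The same statement holds with LEVI and SEVI exchanged. Hence, when random intercepts and slopes are unrestricted, mixed logit and mixed SEVI are the same class of choice models. We also find the exact threshold for independent SEVI components with unequal scales.

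Approximation has a much lower threshold. If $J\to\infty$ and $\theta=\log J-w\sqrt{\log J}$, the smallest worst-case total variation error of such a mixed logit tends to $\tanh(w^2/8)$ for $w>0$ and to zero for $w\le 0$. Here the symmetry between the two models fails: a mixed SEVI model approximates logit to within $0.65/\theta$ for every $J$.

## 1 Introduction

A random utility model (RUM) splits the utility of each alternative into a systematic part and a random part. Applied work usually takes the random part to be LEVI, and gains flexibility by letting intercepts and slopes vary across agents. The result is the mixed logit model.

Carson, Sun, and Sun (2024), hereafter CSS, study the model with iid SEVI random components. It agrees with logit for two alternatives, departs from it as alternatives are added, and has a higher likelihood on each dataset they examine. CSS regard the direction of skewness as largely separate from the heterogeneity that mixed logit captures, and they propose mixed models built on a SEVI kernel. In their simulations, a logit with normally distributed slopes fails to recover the preferences of SEVI agents.

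This raises a question. Is left skewness a different kind of behavior from logit choice, or is it a particular form of heterogeneity among logit agents?

The tails suggest that it is different. Adding an independent variable to a LEVI variable leaves a right tail that is at least exponential, whereas the SEVI right tail is doubly exponential. So a SEVI variable has no independent LEVI summand, however small. Choices, however, depend only on utility differences. We show that the vector of SEVI differences does have an independent summand made of LEVI differences.

Consider the five pairs of running shoes in the opening example of CSS. Suppose that all customers are SEVI agents with a price coefficient of $-1$. An analyst observes demand at all prices and fits a mixed logit with unrestricted random intercepts and a random price coefficient. She can obtain a perfect fit. In every perfect fit, however, almost every customer has a price coefficient of at least $4$ in absolute value, and one perfect fit gives all customers exactly $-4$.

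Our results are as follows.

First, with $J$ alternatives, the iid SEVI model is exactly a random-intercept mixed logit if and only if the systematic utilities are multiplied by at least $J-1$. The familiar equivalence of the two binary models is the case $J=2$.

Second, for linear utilities, we determine all slope distributions that give an exact fit at all attribute values. Ratios of coefficients are always correct. Their common multiplier can have any distribution on $[J-1,\infty)$.

Third, uniform approximation with many alternatives requires a multiplier of about $\log J$. The transition has width $\sqrt{\log J}$, and we compute the limiting error throughout it. Approximating logit with a SEVI kernel requires no growth in the multiplier.

Section 2 reviews earlier work. Sections 3 and 4 treat exact and approximate representation, Section 5 allows unequal scales, and Section 6 concludes. Proofs are in the appendix.

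## 2 Literature Review

Yellott (1977) showed that binary choices do not single out the LEVI distribution among iid specifications, while choices among three alternatives do. Models with reflected random components were studied by Anderson and de Palma (1999) and Misra (2005). CSS give closed forms for the SEVI choice probabilities and surplus function, and develop estimation and model selection. Their formula is an *alternating* sum of logit probabilities, over subsets of alternatives and at reflected utilities. It is therefore not a mixture of logit agents.

McFadden and Train (2000) show, under regularity conditions, that mixed logits approximate any RUM. Their construction makes the LEVI term vanishingly small relative to the rest of utility, so the multiplier tends to infinity. Chang, Narita, and Saito (2026) characterize when random-coefficient models can approximate every RUM on a fixed finite set of alternatives. These results do not say whether the SEVI model is attained exactly as attributes vary, or how large the coefficients must be.

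The closest exact result concerns nested logit. It is a mixed logit because a LEVI variable is the sum of a smaller LEVI variable and an independent log-stable term (Cardell, 1997; see also Galichon, 2022). That identity already shows that unrestricted random intercepts allow the multiplier to be increased, and we use it for this purpose. It splits one random component at a time, which is impossible for SEVI.

Our other tools are classical: the unitary invariance of Gaussian matrices, Gauss's multiplication formula, and the composition formula for Riesz kernels in fractional dimension (cf. the random walks of Kingman, 1963). The role of the hazard rate at extreme quantiles in large choice sets is familiar from Gabaix et al. (2016). To our knowledge, the representation, its sharp threshold, and the approximation profile are new.

## 3 The Model: Exact Representation

### 3.1 The SEVI Model and the Mixed Logit

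Let $J\ge2$, and let $E_1,\dots,E_J$ be iid standard exponential variables. Then $\varepsilon_j=\log E_j$ is standard SEVI. We write $\tilde\varepsilon$ for a vector of iid standard LEVI variables, so that $\tilde\varepsilon\overset d=-\varepsilon$. For systematic utilities $v\in\mathbb R^J$, the choice probabilities are

$$
P^{\rm SEVI}_j(v)=\Pr\Big(v_j+\varepsilon_j=\max_k\,(v_k+\varepsilon_k)\Big),
\qquad
P^{\rm LEVI}_j(v)=\frac{e^{v_j}}{\sum_k e^{v_k}}.
$$

A *mixed logit with multiplier* $\theta>0$ has choice probabilities

$$
P^{\theta,\eta}(v)=\mathbb E\,P^{\rm LEVI}\big(\theta(v+\eta)\big). \tag{1}
$$

The vector $\eta\in\mathbb R^J$ of random intercepts may have any joint distribution that does not depend on $v$. Model (1) is the RUM with random component $\eta+\tilde\varepsilon/\theta$, where $\eta$ and $\tilde\varepsilon$ are independent. Replacing $P^{\rm LEVI}$ by $P^{\rm SEVI}$ in (1) defines a *mixed SEVI model with multiplier* $\theta$.

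For random vectors $e$ and $e'$, write $e\simeq e'$ if $(e_k-e_J)_{k<J}$ and $(e'_k-e'_J)_{k<J}$ have the same distribution. When these differences have a density, the probability of choosing alternative $J$ is their joint CDF evaluated at $(v_J-v_k)_{k<J}$. It follows that

$$
P^{\rm SEVI}(v)=P^{\theta,\eta}(v)\ \text{ for all }v
\quad\Longleftrightarrow\quad
\varepsilon\simeq\eta+\tilde\varepsilon/\theta. \tag{2}
$$

For $0<\kappa\le1$, let $S_\kappa$ be the positive stable variable with $\mathbb Ee^{-tS_\kappa}=e^{-t^\kappa}$, independent of $\tilde\varepsilon_1$. Conditioning on $S_\kappa$ gives the identity underlying nested logit:

$$
\tilde\varepsilon_1\overset d=\kappa\log S_\kappa+\kappa\tilde\varepsilon_1. \tag{3}
$$

Apply (3) to each coordinate with $\kappa=\theta/\theta'$. It shows that a mixed logit with multiplier $\theta$ is also a mixed logit with any multiplier $\theta'>\theta$. The issue is whether some multiplier reproduces the SEVI model and, if so, which is the smallest.

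### 3.2 The Exact Threshold

**Theorem 1.** *Let $J\ge2$, $n=J-1$, and $\theta>0$.*

*(a) There is a random vector $\eta$ with $P^{\rm SEVI}(v)=P^{\theta,\eta}(v)$ for all $v\in\mathbb R^J$ if and only if $\theta\ge J-1$. For each such $\theta$, the joint distribution of the differences of $\eta$ is unique.*

*(b) For $\theta=J-1$, one may take*

$$
\eta_j=\log|\det(u_{-j})|^2-\frac1n\sum_{r=1}^{n-1}\log T_{jr}. \tag{4}
$$

*Here $u_1,\dots,u_J$ are uniform on the unit sphere of $\mathbb C^n$, and $u_{-j}$ is the $n\times n$ matrix with columns $u_k$, $k\ne j$. The variable $T_{jr}$ is gamma with shape $1+r/n$ and unit scale. All the $u_j$ and $T_{jr}$ are independent.*

*(c) Parts (a) and (b) hold with LEVI and SEVI exchanged and $\eta$ replaced by $-\eta$.*

The construction rests on one observation. Any $J$ vectors in $\mathbb C^{J-1}$ satisfy a linear relation. For independent Gaussian vectors, the log squared moduli of its coefficients are iid SEVI up to a common shift. Each coefficient is also inversely proportional to the length of its own vector. These lengths are independent, and they supply the LEVI terms.

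**Remark 1.** For $J=2$, formula (4) gives $\eta=0$. For $J=3$, the Hopf map sends the $u_j$ to independent uniform points $x_j$ on the unit sphere of $\mathbb R^3$, with $|\det(u_k,u_l)|=|x_k-x_l|/2$. Let $d_j$ be the length of the side opposite $x_j$ in this random triangle, and let $Q_1,Q_2,Q_3$ be independent $\chi^2_3$ variables, independent of the triangle. Then

$$
P_j^{\rm SEVI}(v)=\mathbb E\left[\frac{e^{2v_j}\,d_j^4/Q_j}{\sum_{k=1}^3e^{2v_k}\,d_k^4/Q_k}\right].
$$

**Remark 2.** The number $J-1$ is a limiting semi-elasticity. At $v=(-t,0,\dots,0)$, alternative 1 is chosen when an exponential clock with rate $e^t$ rings after $J-1$ clocks with rate one. By memorylessness,

$$
P_1^{\rm SEVI}(-t,0,\dots,0)=\prod_{k=1}^{J-1}\frac{k}{k+e^t}\le (J-1)!\,e^{-(J-1)t}. \tag{5}
$$

A poor alternative wins mainly when all of its rivals receive bad draws. In model (1), the own semi-elasticity is at most $\theta$. Theorem 1 shows that this is the only obstruction to an exact fit.

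**Remark 3.** By (2), the two models also agree on choices from every subset, on complete rankings, and on the distribution of changes in maximum utility. They therefore give the same compensating variations when utility is linear in income. To reproduce repeated choices with independent SEVI draws, $\eta$ is redrawn on each occasion.

**Remark 4.** For $J\ge3$, the intercepts in Theorem 1(a) cannot be jointly normal. The SEVI and LEVI third cumulants are $-2\zeta(3)$ and $2\zeta(3)$. By (2), the third cumulant of $2\eta_1-\eta_2-\eta_3$ is $-12\zeta(3)(1+\theta^{-3})\neq0$.

Nor can they be independent. For independent $e_1,e_2,e_3$, the distribution of $(e_1-e_3,e_2-e_3)$ determines the three marginals up to a common shift, provided its characteristic function has no zeros (Kotlarski, 1967). Independence would thus make $\eta_1+\tilde\varepsilon_1/\theta$ a shifted SEVI variable. But its moment generating function is infinite at $\theta$, while that of a SEVI variable is finite there.

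### 3.3 Preference Parameters

Now let $v=X\beta_0$, where $X\in\mathbb R^{J\times L}$ is the attribute matrix. A general mixed logit has choice probabilities $\mathbb E\,P^{\rm LEVI}(a+Xb)$. The intercepts $a\in\mathbb R^J$ and slopes $b\in\mathbb R^L$ may have any joint distribution that does not depend on $X$.

**Proposition 2.** *Let $\beta_0\ne0$, and let $\nu$ be a distribution on $\mathbb R^L$. There is a pair $(a,b)$ with $b\sim\nu$ and*

$$
\mathbb E\,P^{\rm LEVI}(a+Xb)=P^{\rm SEVI}(X\beta_0)\quad\text{for all }X \tag{6}
$$

*if and only if $\nu$ is concentrated on $\{\theta\beta_0:\theta\ge J-1\}$. If $\nu$ has bounded support, the same holds when (6) is required only on a nonempty open set of matrices $X$.*

An exact fit thus produces no spurious variation in willingness to pay, but it can display arbitrary scale heterogeneity above $J-1$. This is compatible with the poor performance of mixed logit in the simulations of CSS, whose specification has normal slopes and no random intercepts.

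**Corollary 3.** *For each $J\geq 2$, with the distribution of $(a,b)$ unrestricted, the families of functions $X\mapsto\mathbb E\,P^{\rm LEVI}(a+Xb)$ and $X\mapsto\mathbb E\,P^{\rm SEVI}(a+Xb)$ coincide. This family contains the mixed LEVI-SEVI models $\rho P^{\rm SEVI}(X\beta_0)+(1-\rho)P^{\rm LEVI}(X\beta_0)$, $0\le\rho\le1$. It contains no probit model with iid normal components and $\beta_0\ne0$.*

Data with one choice per agent can therefore distinguish a LEVI kernel from a SEVI kernel only through restrictions on the mixing distribution.

## 4 Approximation with Many Alternatives

The lower bound $J-1$ comes from alternatives with tiny shares, so a smaller multiplier may still give a good approximation. For $A\subseteq\{1,\dots,J\}$, write $P_A=\sum_{j\in A}P_j$. Let $\|P-P'\|=\max_A(P_A-P'_A)$ be the total variation distance, and define

$$
\mathcal E_J(\theta)=\inf_\eta\ \sup_{v\in\mathbb R^J}\big\|P^{\rm SEVI}(v)-P^{\theta,\eta}(v)\big\|.
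$$

This is the largest error that the best mixed logit makes in the share of any group of alternatives. By (3), it is nonincreasing in $\theta$. Also by (3), it is unchanged if we allow random multipliers in $(0,\theta]$.

**Theorem 4.** *Let $J\to\infty$, and let $\theta_J>0$ satisfy*

$$
\frac{\log J-\theta_J}{\sqrt{\log J}}\to w\in[-\infty,\infty].
$$

*Then*

$$
\mathcal E_J(\theta_J)\to
\begin{cases}
0,& w\le0,\\
\tanh(w^2/8),&0<w<\infty,\\
1,&w=\infty.
\end{cases}
$$

*The limit is the same if the infimum is restricted to iid intercepts.*

**Remark 5.** The largest of $J$ SEVI draws lies where the hazard rate $e^x$ is about $\log J$, while the hazard rate of $\eta_j+\tilde\varepsilon_j/\theta$ cannot exceed $\theta$. Our upper bound comes from capping the SEVI hazard at $\theta$. Our lower bound uses a market in which about $e^\theta$ alternatives share a small advantage. For $0<w<\infty$, every mixed logit understates the log odds of some such group by at least $w^2/2$ in the limit.

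Exact representation is symmetric between LEVI and SEVI. Approximation is not.

**Proposition 5.** *Let the $\eta_j$ be iid standard LEVI. For all $J\ge2$, $\theta>0$, and $v\in\mathbb R^J$,*

$$
\big\|P^{\rm LEVI}(v)-\mathbb E\,P^{\rm SEVI}\big(\theta(v+\eta)\big)\big\|\le\frac{\pi}{\sqrt{24}\,\theta}.
$$

For example, a SEVI kernel with multiplier $20$ can reproduce logit shares to within $0.033$ for every $J$. With a LEVI kernel and the same multiplier, the worst-case error in reproducing SEVI shares tends to one.

## 5 An Extension: Unequal Scales

Suppose that alternative $j$ has random component $\varepsilon_j/\lambda_j$, so that its left tail decays at rate $\lambda_j$.

**Theorem 6.** *Let $J\ge2$ and $\lambda_1,\dots,\lambda_J>0$. The RUM with independent random components $\varepsilon_j/\lambda_j$ coincides, at all $v$, with a mixed logit with multiplier $\theta$ if and only if*

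$$
\theta\ge\sum_{j=1}^J\lambda_j-\min_j\lambda_j.
$$

Under SEVI, the tail rates of the rivals add up. With unequal LEVI scales, by contrast, (3) shows that $\max_j\lambda_j$ suffices however many alternatives there are.

## 6 Conclusions and Further Research Directions

The SEVI model is exactly a mixed logit, provided that the intercepts are unrestricted and the coefficients are multiplied by at least $J-1$. With three or more alternatives and a common multiplier, the intercepts must be dependent and skewed. The SEVI formula of CSS is thus a closed form for a mixed logit outside the usual normal specifications. For approximation in large choice sets, iid intercepts and a multiplier of $\log J$ suffice.

Two questions remain open. The first is the exact rate at which $\mathcal E_J(\theta)$ falls between $\log J$ and $J-1$. The second is the sharp threshold for reflected nested logit models. These are mixed SEVI models by reflection of Cardell's representation, so Theorem 1 shows that their threshold is finite.

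## 7 Appendix of Proofs

### Proof of Theorem 1

*Construction.* Let $Z$ be an $n\times J$ matrix of iid standard complex Gaussian variables, normalized so that each squared modulus is standard exponential. Almost surely, $\ker Z$ is a complex line.

For every unitary $J\times J$ matrix $U$, we have $ZU\overset d=Z$. Hence $\ker Z$ has the unique unitarily invariant distribution on lines. The line spanned by a standard complex Gaussian vector in $\mathbb C^J$ has the same distribution. Ratios of coordinates depend only on the line, so any vector $c$ spanning $\ker Z$ satisfies

$$
(\log|c_j|^2)_{j\le J}\simeq\varepsilon.
$$

Write column $j$ of $Z$ as $\sqrt{R_j}\,u_j$. Then $R_j$ is gamma with shape $n$, $u_j$ is uniform on the unit sphere, and these $2J$ variables are independent. Cramer's rule gives $\sum_j(-1)^j\det(u_{-j})\,u_j=0$, and the determinants are almost surely nonzero. We may therefore take $c_j=(-1)^j\det(u_{-j})/\sqrt{R_j}$, which yields

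$$
\varepsilon\simeq\big(\log|\det(u_{-j})|^2-\log R_j\big)_{j\le J}. \tag{7}
$$

For $s>-1$, Gauss's multiplication formula gives

$$
\mathbb E\,(R_j/n)^{ns}=\frac{\Gamma(n+ns)}{n^{ns}\,\Gamma(n)}
=\prod_{r=0}^{n-1}\frac{\Gamma(1+r/n+s)}{\Gamma(1+r/n)}.
$$

Thus $(R_j/n)^n\overset d=\prod_{r=0}^{n-1}T_{jr}$, with independent gamma factors of shapes $1+r/n$. The factor $T_{j0}$ is standard exponential, so $-\log T_{j0}$ is standard LEVI. Substitute in (7) and drop the common constant $\log n$. This gives $\varepsilon\simeq\eta+\tilde\varepsilon/n$ with $\eta$ as in (4). Part (b) follows from (2), and (3) extends existence to all $\theta\ge n$.

*Necessity.* For $t\ge0$,

$$
P_1^{\theta,\eta}(-t,0,\dots,0)\ge e^{-\theta t}P_1^{\theta,\eta}(0),
\qquad P_1^{\theta,\eta}(0)>0. \tag{8}
$$

Comparing with (5) as $t\to\infty$ gives $\theta\ge n$.

*Uniqueness and reflection.* For $t\in\mathbb R^J$ with $\sum_jt_j=0$, relation (2) implies

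$$
\mathbb E\,e^{it'\eta}=\prod_j\frac{\Gamma(1+it_j)}{\Gamma(1-it_j/\theta)},
$$

since the gamma function has no zeros. This determines the distribution of the differences of $\eta$. Finally, $\varepsilon\simeq\eta+\tilde\varepsilon/\theta$ if and only if $\tilde\varepsilon\simeq-\eta+\varepsilon/\theta$, with independent summands in each case. This proves (c). ∎

### Proof of Proposition 2

Suppose that $\nu$ is concentrated on the stated ray. Draw $b=\theta\beta_0$ from $\nu$. Given $\theta$, draw $\eta$ using (4) and (3), and set $a=\theta\eta$. Then (6) holds conditionally on $\theta$, and hence unconditionally.

Conversely, suppose that (6) holds, and put $n=J-1$. Fix a row vector $x$ with $x\beta_0>0$. For $t\geq0$, let $X$ have first row $-tx$ and all other rows zero. For every $c>0$,

$$
\mathbb E\,P_1^{\rm LEVI}(a+Xb)\ge e^{-ct}\,\mathbb E\big[P_1^{\rm LEVI}(a)\,1\{xb\le c\}\big]. \tag{9}
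$$

By (5), the left side is at most $n!\,e^{-ntx\beta_0}$. Letting $t\to\infty$ shows that $\Pr(xb\le c)=0$ whenever $0<c<nx\beta_0$. So $x(b-n\beta_0)\ge0$ almost surely.

Apply this to a countable dense set of such $x$. By continuity, almost surely $x(b-n\beta_0)\ge0$ for all $x$ with $x\beta_0\ge0$. Therefore $b-n\beta_0$ is a nonnegative multiple of $\beta_0$.

For the last claim, let $z\in\mathbb C^J$ satisfy $|\operatorname{Im}z_k|<\pi/4$ for all $k$. Then $|\sum_ke^{z_k}|\ge2^{-1/2}\sum_k|e^{z_k}|$, so $P^{\rm LEVI}_j$ is holomorphic and bounded by $\sqrt2$ on this region. When $b$ is bounded, the left side of (6) is consequently real analytic on $\mathbb R^{J\times L}$. By Theorem 1, so is the right side. Equality on an open set then implies equality everywhere. ∎

### Proof of Corollary 3

Let $n=J-1$, and take $\eta$ from (4), independent of $(a,b)$. Then

$$
\mathbb E\,P^{\rm SEVI}(a+Xb)=\mathbb E\,P^{\rm LEVI}\big(n(a+\eta)+X(nb)\big).
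$$

Theorem 1(c) gives the reverse inclusion. The family is closed under mixtures, so it contains the mixed LEVI-SEVI models.

For any mixed logit, the expectation on the right of (9) is positive for large $c$. The corresponding probit probability decays faster than every exponential in $t$. Hence the two cannot be equal. ∎

### Proof of Theorem 4

Write $\ell=\log J$, $\theta=\theta_J$, and $\Lambda(x)=1/(1+e^{-x})$. It suffices to treat $0<w<\infty$. The other cases follow by monotonicity in $\theta$, on comparing with $\ell-w'\sqrt\ell$ and letting $w'\downarrow0$ or $w'\uparrow\infty$. Monotonicity also holds for iid intercepts, because (3) preserves the iid property.

Define

$$
D(y)=\begin{cases}0,&y\le\theta,\\ y-\theta-\theta\log(y/\theta),&y>\theta.\end{cases}
$$

This function is nonnegative and nondecreasing. Since $x-\log(1+x)\sim x^2/2$ as $x\to0$,

$$
D(\ell+c)\to w^2/2\quad\text{for each fixed }c. \tag{10}
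$$

**Step 1: the lower bound.** Set

$$
m=\lceil e^\theta\rceil,\qquad z=w^2/4,\qquad t=\log\frac{\ell+z}{\theta}.
$$

Then $m\to\infty$, $m/J\to0$, $t\to0$, and $t>0$ for large $J$. Given any $\eta$, let $A$ consist of the $m$ alternatives with the smallest values of $P_j^{\theta,\eta}(0)$. Consider $v=t\mathbf 1_A$.

Under SEVI, the choice lies in $A$ when $e^t\max_{j\in A}E_j>\max_{j\notin A}E_j$. The two maxima, centered at $\log m$ and $\log(J-m)$, converge to independent LEVI variables. Moreover, $e^t\to1$ and $e^t\log m-\log(J-m)\to z$. Hence

$$
P^{\rm SEVI}_A(t\mathbf 1_A)\to\Lambda(z).
$$

For the mixed logit, put $\sigma=P^{\rm LEVI}_A(\theta\eta)$, so that $\mathbb E\sigma\le m/J$. Given $\eta$, the share of $A$ at $t\mathbf 1_A$ is $\sigma e^{\theta t}/(\sigma e^{\theta t}+1-\sigma)$. This is increasing and concave in $\sigma$. By Jensen's inequality,

$$
P_A^{\theta,\eta}(t\mathbf 1_A)\le\Lambda\Big(\theta t+\log\frac m{J-m}\Big)
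=\Lambda\big(z-D(\ell+z)+o(1)\big)\to\Lambda(-z).
$$

Neither estimate depends on $\eta$. Thus

$$
\liminf\mathcal E_J(\theta)\ge\Lambda(z)-\Lambda(-z)=\tanh(w^2/8).
$$

**Step 2: capping the hazard.** Let $h(x)=\min(e^x,\theta)$, $H(x)=\int_{-\infty}^xh$, and $f=he^{-H}$. The variables $\varepsilon_j^*=H^{-1}(E_j)$ are iid with density $f$, and

$$
\varepsilon_j^*=\varepsilon_j+D(E_j)/\theta. \tag{11}
$$

We construct a variable $\eta_1$ such that the density $\tilde f$ of $\eta_1+\tilde\varepsilon_1/\theta$ satisfies

$$
\sup_x\big|\log\big(\tilde f(x)/f(x)\big)\big|=O(1/\theta). \tag{12}
$$

Let $N$ be minus the logarithm of a gamma variable with shape 2. Its moment generating function is $M(s)=\Gamma(2-s)$ for $s<2$. Since $\Gamma(1-s)=M(s)/(1-s)$, we have $\tilde\varepsilon_1\overset d=E+N$, where $E$ is an independent standard exponential variable.

Put $u=h/\theta$, which takes values in $(0,1]$ and is 1-Lipschitz. Define

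$$
q(x)=f(x)/M(u(x)).
$$

The function $q$ is positive, continuous, bounded, and integrable. Away from $x=\log\theta$,

$$
(\log q)'=-\theta u+\xi.
$$

Here $\xi=0$ for $x>\log\theta$, and $\xi=1+u\,\psi(2-u)$ for $x<\log\theta$, where $\psi$ is the digamma function. Since $|\psi|<1$ on $[1,2]$, we have $0\le\xi\le2$.

It follows that $p=q+q'/\theta=q\,(1-u+\xi/\theta)$ is nonnegative. Moreover,

$$
\int_{-\infty}^xp(y)\,\theta e^{-\theta(x-y)}\,dy=e^{-\theta x}\int_{-\infty}^x\big(e^{\theta y}q(y)\big)'\,dy=q(x).
$$

So $p$ and $q$ have the same integral $I$. Let $\eta_1$ have density $p/I$. Then $\eta_1+E/\theta$ has density $q/I$, and

$$
\tilde f(x)=I^{-1}\,\mathbb E\,q(x-N/\theta).
$$

Now consider

$$
Y_x=\log\frac{q(x-N/\theta)}{q(x)}=\int_{x-N/\theta}^x\big(\theta u(y)-\xi(y)\big)\,dy.
$$

The bounds on $u$ and $\xi$ give $|Y_x-Nu(x)|\le(N^2/2+2|N|)/\theta$. For $\theta\ge2$, both $Y_x$ and $Nu(x)$ are at most $|N|$. Therefore

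$$
\big|\mathbb E\,e^{Y_x}-M(u(x))\big|\le\theta^{-1}\,\mathbb E\big[e^{|N|}(N^2/2+2|N|)\big].
$$

The last expectation is finite because $M(s)<\infty$ for all $s<2$. Also, $M$ is bounded away from zero on $[0,1]$. Hence

$$
\frac{I\tilde f(x)}{f(x)}=\frac{\mathbb E\,e^{Y_x}}{M(u(x))}=1+O(1/\theta)
$$

uniformly in $x$. Integrating against $f$ gives $I=1+O(1/\theta)$, which proves (12).

**Step 3: a comparison that does not depend on $J$.** Let $\delta$ denote the supremum in (12). Let $P^*$ and $\tilde P$ be the choice probabilities for iid components with densities $f$ and $\tilde f$, and let $F$ and $\tilde F$ be their CDFs. The functions $r=f/F$ and $\tilde r=\tilde f/\tilde F$ satisfy $e^{-2\delta}\le\tilde r/r\le e^{2\delta}$. We have

$$
P_j^*(v)=\int r(x-v_j)\,e^{-K(x)}\,dx,
\qquad K(x)=\sum_k\int_x^\infty r(y-v_k)\,dy,
$$

and the same formula holds for $\tilde P_j$ with $\tilde r$ in place of $r$. Both probabilities are at least

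$$
\int e^{-2\delta}\,r(x-v_j)\exp\big(-e^{2\delta}K(x)\big)\,dx.
$$

As $K$ decreases from $\infty$ to $0$, these lower bounds sum over $j$ to $e^{-4\delta}$. Thus

$$
\|P^*(v)-\tilde P(v)\|\le1-e^{-4\delta}\le4\delta\quad\text{for all }J\text{ and }v. \tag{13}
$$

**Step 4: the upper bound.** By construction, $\tilde P=P^{\theta,\eta}$, where the $\eta_j$ are iid copies of $\eta_1$. Fix $c>0$, and let $\Delta=D(\ell+c)$.

With probability at least $1-e^{-c}$, all the $E_j$ are at most $\ell+c$. On this event, (11) gives $0\le\varepsilon_j^*-\varepsilon_j\le\Delta/\theta$ for every $j$. If the SEVI agent then chooses from a set $A$ at $v$, so does the agent with components $\varepsilon^*$ at $v'=v+(\Delta/\theta)\mathbf 1_A$. By (13),

$$
P_A^{\rm SEVI}(v)\le P_A^*(v')+e^{-c}\le P_A^{\theta,\eta}(v')+4\delta+e^{-c}.
$$

Given $\eta$, moving from $v$ to $v'$ raises the logit log odds of $A$ by $\Delta$. Since $\sup_x[\Lambda(x+\Delta)-\Lambda(x)]=\tanh(\Delta/4)$,

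$$
P_A^{\rm SEVI}(v)-P_A^{\theta,\eta}(v)\le\tanh(\Delta/4)+4\delta+e^{-c}
$$

for all $A$ and $v$. Let $J\to\infty$, use (10) and (12), and then let $c\to\infty$. This gives $\limsup\mathcal E_J(\theta)\le\tanh(w^2/8)$, using iid intercepts only. ∎

### Proof of Proposition 5

The mixed SEVI model has random component $\eta+\varepsilon/\theta$. Conditioning on $\varepsilon$ shows that its choice probabilities are $\mathbb E\,P^{\rm LEVI}(v+\varepsilon/\theta)$.

Put $p=P^{\rm LEVI}(v)$. The Kullback–Leibler divergence $\mathrm{KL}\big(p\,\|\,P^{\rm LEVI}(v+\varepsilon/\theta)\big)$ equals

$$
\log\sum_jp_je^{\varepsilon_j/\theta}-\sum_jp_j\varepsilon_j/\theta.
$$

By Jensen's inequality, its expectation is at most $\log\Gamma(1+1/\theta)+\gamma/\theta$, where $\gamma$ is Euler's constant. This is at most $\pi^2/(12\theta^2)$, because $\psi(1)=-\gamma$ and $\psi'\le\pi^2/6$ on $[1,\infty)$. Convexity of total variation, Pinsker's inequality, and Jensen's inequality now bound the distance by

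$$
\sqrt{\mathbb E\,\mathrm{KL}/2}\le\frac{\pi}{\sqrt{24}\,\theta}.\qquad∎
$$

### Proof of Theorem 6

Label the alternatives so that $\lambda_1$ is smallest, and put $\theta^*=\sum_{k\ge2}\lambda_k$.

*Necessity.* At $v=(-t,0,\dots,0)$, alternative 1 is chosen only if $E_k\le e^{-\lambda_kt}E_1^{\lambda_k/\lambda_1}$ for all $k\ge2$. This has probability at most $e^{-\theta^*t}\,\Gamma(1+\theta^*/\lambda_1)$. By (8), $\theta\ge\theta^*$.

*Sufficiency.* By (3), we may take $\theta=\theta^*$. Let $s$ range over purely imaginary vectors with $\sum_js_j=0$. Call a function of $s$ a *transform* if it equals $\int e^{s'y}\mu(dy)$ for a finite positive measure $\mu$ on $\mathbb R^J$. Products of transforms are transforms. It suffices to show that

$$
\Phi(s)=\prod_j\frac{\Gamma(1+s_j/\lambda_j)}{\Gamma(1-s_j/\theta)}
$$

is a transform. Indeed, $\Phi(0)=1$, so the corresponding measure is then the distribution of a suitable $\eta$.

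Set $B=\sum_j\lambda_j/\theta>1$, $b_j=(\lambda_j+s_j)/\theta$, and $g(b)=\Gamma(b)/\Gamma(B-b)$. Then $\sum_jb_j=B$, and

$$
\Phi(s)=\prod_j\frac{\Gamma(1+s_j/\lambda_j)}{\Gamma(b_j)}
\cdot\prod_j\frac{\Gamma(B-b_j)}{\Gamma(1-s_j/\theta)}
\cdot\prod_jg(b_j). \tag{14}
$$

For the first product, let $\kappa=\lambda_j/\theta\le1$ and $z=1+s_j/\lambda_j$. By (3), the $j$th factor is $\Gamma(z)/\Gamma(\kappa z)=\kappa\,\mathbb E\,S_\kappa^{-\kappa z}$, which is a transform.

For the second product, let $\alpha=B-\lambda_j/\theta\in(0,1]$. The $j$th factor is one if $\alpha=1$. Otherwise it is the transform

$$
\frac1{\Gamma(1-\alpha)}\int_0^1y^{\alpha-s_j/\theta-1}(1-y)^{-\alpha}\,dy.
$$

For the third product, put $c_k=b_1+\dots+b_k$. Since $c_{J-1}=B-b_J$, we have $g(b_J)=1/g(c_{J-1})$. Therefore

$$
\prod_{j=1}^Jg(b_j)=\prod_{k=2}^{J-1}\frac{g(c_{k-1})\,g(b_k)}{g(c_k)}. \tag{15}
$$

For $\operatorname{Re}p>0$, $\operatorname{Re}q>0$, and $\operatorname{Re}(p+q)<B$, the Riesz composition formula in dimension $2B$ states that

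$$
\int_{\operatorname{Im}z>0}|z|^{2(p-B)}\,|z-1|^{2(q-B)}\,(\operatorname{Im}z)^{2B-2}\,dA(z)
=C_B\,\frac{g(p)\,g(q)}{g(p+q)}, \tag{16}
$$

where $dA$ is area measure and $C_B=\sqrt\pi\,\Gamma(B-\tfrac12)/2$.

To verify (16), write $|z|^{2(p-B)}=\Gamma(B-p)^{-1}\int_0^\infty t_1^{B-p-1}e^{-t_1|z|^2}dt_1$, and treat $|z-1|^{2(q-B)}$ likewise with a variable $t_2$. The integral over $z$ is then

$$
C_B\,(t_1+t_2)^{-B}\exp\big(-t_1t_2/(t_1+t_2)\big).
$$

Substitute $t_1=\tau y$ and $t_2=\tau(1-y)$, and integrate over $\tau$. What remains is

$$
\frac{C_B\,\Gamma(B-p-q)}{\Gamma(B-p)\,\Gamma(B-q)}\int_0^1y^{q-1}(1-y)^{p-1}\,dy,
$$

which equals the right side of (16). The same calculation with the real parts of $p$ and $q$ shows absolute convergence.

Each factor in (15) satisfies the conditions of (16), with $p$ and $q$ affine in $s$ with real coefficients. Each is therefore a transform. By (14), so is $\Phi$. ∎
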